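# A critical coupling strength for learning with Belief Propagation and replicas in a kinetic Ising model with hidden spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battistin, Hertz, Tyrcha and Roudi learn the couplings of a kinetic Ising model with mutually unconnected hidden spins by running Belief Propagation and Susceptibility Propagation on $-1$ replicas. We ask how strong the couplings must be for this algorithm to keep the right answer when the data are unlimited. We fix the number $N_{\rm h}\ge2$ of hidden spins and let the number $N_{\rm v}$ of visible spins grow, with coupling strength $g=O(N_{\rm v}^{-3/4})$. Learning started from a rotation of the true hidden couplings is then shown to reduce to an explicit gradient flow on the orthogonal group. For binary bonds of density $c>1/3$, the published equations have a sharp threshold $g_c=[6(3-1/c)N_{\rm h}^2/N_{\rm v}^3]^{1/4}$. Above it, the true couplings are locally attracting up to a vanishing error. Below it, almost every starting rotation ends with an error of order one. In the same regime, TAP learning retains an error of order one for Gaussian and for diluted binary bonds. Restoring a term missing from the published susceptibility equations removes the threshold. Yet for $N_{\rm h}\ge3$ and a generic network of fixed size, even this version has no fixed point near the truth as $g\to0$.

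## 1. Introduction

When only part of a network is recorded, learning its couplings requires an average over the units that were not seen. The kinetic Ising model is a standard setting for this problem [1–4]. The exact average has a cost exponential in the number of hidden spins, and it has been approximated by equations of Thouless–Anderson–Palmer (TAP) type [2, 3]. Battistin et al. [1] instead represent the normalization of the visible spins by $-1$ replicas of auxiliary spins, and apply Belief Propagation (BP) and Susceptibility Propagation (SusP). They report a small but systematic advantage over TAP. Tyrcha and Hertz [3] had left open how large the errors of mean-field learning remain in the limit of long recordings.

Weak coupling would seem to be the safest regime for these methods, since the messages converge there and the averages are accurate. However, it is also the regime in which the data say least about the hidden spins. Through third order in the couplings, the likelihood does not change when the hidden spins are rotated into one another. Their orientation is therefore decided by a contest between a small signal and a small approximation error. We ask where the balance lies for the replica algorithm.

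Several parts of this picture are known. Learning with approximate inference can be inconsistent [5, 6], and in Gaussian factor analysis a factorized posterior selects the principal axes [7]. Exact likelihoods of weak-signal mixtures match moments one order at a time [8, 9], and our expansion of the likelihood follows that idea. The quartic function that will describe the error of SusP is Carroll's rotation criterion [10], used as a deliberate penalty in [11]. Rohe and Zeng [12] showed that rotation criteria of this kind identify factors of positive excess kurtosis. We are not aware of earlier work that locates the point at which the likelihood overcomes such a bias.

With unlimited data and a fixed number of hidden spins, we find that the two effects are comparable when $g\asymp N_{\rm v}^{-3/4}$. They then produce the same potential on the orthogonal group, with coefficients that can have opposite signs. This gives a reduced equation for learning started from any rotation of the truth, valid for all times (Theorem 1), and a critical coupling for binary bonds (Corollary 1). For TAP a further random potential appears, which prevents recovery for Gaussian and diluted binary bonds (Theorem 2). The threshold comes from a term absent from the SusP equations as printed in [1], so we also treat the full linear response. It has no threshold on this scale, but it fails for generic networks of fixed size with at least three hidden spins as $g\to0$ (Theorem 3).

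Section 2 defines the learning rules and expands them, together with the likelihood, with errors controlled uniformly in the network size. Section 3 applies these expansions to Gaussian and binary bonds and compares the rules.

## 2. Formulation of the model

There are $N=N_{\rm v}$ visible spins $s_i$ and $d=N_{\rm h}$ hidden spins $\sigma_a$, all equal to $\pm1$ and updated in parallel. The couplings $\theta=(J,K,L)$ run from visible to visible, hidden to visible, and visible to hidden spins. Write $z,x,y$ for three consecutive visible configurations, and put $h=Jx$, $b=Lz$ and $f=h+K\sigma$. The visible spins form a second-order Markov chain with kernel

$$
P_\theta(y|x,z)=\sum_\sigma\prod_a\frac{e^{\sigma_ab_a}}{2\cosh b_a}\prod_i\frac{e^{y_if_i}}{2\cosh f_i}. \tag{1}
$$

Given the data, $\sigma$ has posterior weight $e^{u\cdot\sigma}\prod_i(\cosh f_i)^{-1}$, where $u=K^\top y+b$.

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\circ$ for the entrywise product. The rows of $K$ are $K_i$. We put $G=K^\top K$ and call its off-diagonal part $G^\circ$.

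### 2.1. Learning rules

All the rules we consider have the form

$$
\Delta J=(y-m)x^\top,\qquad \Delta K=(y-m)\mu^\top-\chi,\qquad \Delta L=(\mu-\tanh b)z^\top. \tag{2}
$$

In the **exact rule**, $\mu_a$ and $m_i$ are the posterior means of $\sigma_a$ and $\tanh f_i$, and $\chi_{ia}$ is their covariance. Then (2) is the gradient of $\log P_\theta$.

With $-1$ replicas, the BP equations of [1] read

$$
\begin{aligned}
\tanh^{-1}\mu_a&=u_a-\sum_j\phi_{ja}, & \tanh^{-1}\mu_a^i&=\tanh^{-1}\mu_a-\phi_{ia},\\
\tanh^{-1}m_i&=h_i+\sum_b\psi_{ib}, & \tanh^{-1}m_i^a&=\tanh^{-1}m_i-\psi_{ia}.
\end{aligned}\tag{3}
$$

Here $t_{ia}=\tanh K_{ia}$, $\phi_{ia}=\tanh^{-1}(t_{ia}m_i^a)$ and $\psi_{ia}=\tanh^{-1}(t_{ia}\mu_a^i)$. Setting $\tilde t_{ia}=t_{ia}/[1-t_{ia}^2(\mu_a^i)^2]$, the susceptibilities are found from

$$
\begin{aligned}
v^i_{ab}&=\big(1-(\mu_a^i)^2\big)\Big[\delta_{ab}-\sum_j\hat t_{ja}w^a_{jb}-\iota\,\hat t_{ia}w^a_{ib}\Big],\\
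w^a_{jb}&=\big(1-(m_j^a)^2\big)\sum_{a'\ne a}\tilde t_{ja'}v^j_{a'b},\qquad
\chi_{ib}=(1-m_i^2)\sum_a\tilde t_{ia}v^i_{ab}.
\end{aligned}\tag{4}
$$

We distinguish two versions of (4).

- The **replica rule** has $\iota=0$ and $\hat t_{ja}=t_{ja}/(1-t_{ja}^2)$. These are equations (15a), (15b) and (16) of [1], as printed.
- The **full linear-response rule** has $\iota=1$ and $\hat t_{ja}=t_{ja}/[1-t_{ja}^2(m_j^a)^2]$. This results from differentiating (3), so that $\chi_{ib}=\partial m_i/\partial u_b$.

In the **TAP rule** [3, equation (33)], $\mu$ maximizes $\sum_aH(\mu_a)+u\cdot\mu-\sum_i\mathcal E_i$. Here $H$ is the entropy of a spin with the given mean, and

$$
\mathcal E_i=\log\cosh(h+K\mu)_i+\tfrac12(1-T_i^2)\sum_aK_{ia}^2(1-\mu_a^2),\qquad T_i=\tanh(h+K\mu)_i. \tag{5}
$$

Taking $m_i=\partial\mathcal E_i/\partial h_i$ and $\chi_{ia}=(1-T_i^2)K_{ia}(1-\mu_a^2)$ makes (2) the gradient of an approximate log-likelihood.

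Let the data be generated by $\theta^*$, and let $\mathbb E$ denote the average over their stationary law. With unlimited data and an infinitesimal learning rate, learning is the flow

$$
\frac{d\theta}{dt}=V(\theta):=\mathbb E\,\Delta(\theta).
$$

For the exact rule $V=-\nabla U$, where $U(\theta)=\mathbb E\log(P_{\theta^*}/P_\theta)$.

### 2.2. The weak-coupling window

Following [1], the entries of $J^*$, $K^*$ and $L^*$ are $g/\sqrt{2N}$, $g/\sqrt{2d}$ and $g/\sqrt N$ times independent variables of unit variance. Each variable is zero with probability $1-c$. Otherwise it is a centred Gaussian of variance $1/c$, or $\pm1/\sqrt c$ with equal probabilities. Its excess kurtosis is

$$
\kappa=3/c-3\quad\text{(Gaussian bonds)},\qquad \kappa=1/c-3\quad\text{(binary bonds)}.
$$

Except in section 3.3, we fix $d\ge2$ and $c\in(0,1]$, and assume

$$
N\to\infty,\qquad \frac{g^4N^3}{6d^2}\to\Theta\in[0,\infty). \tag{6}
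$$

Define $\varepsilon=g\sqrt{N/(2d)}$, $\omega=\varepsilon\log N/\sqrt N$ and $\nu=\varepsilon^4/N$. Then $N\varepsilon^4\to3\Theta/2$, so

$$
\varepsilon^4=O(\sqrt\nu),\qquad \omega^2=o(\sqrt\nu),\qquad \varepsilon^2\omega^2=o(\nu/\varepsilon). \tag{7}
$$

Write $K^{*\top}K^*=\varepsilon^2I+\sqrt\nu\,W$. By the central limit theorem, $W$ tends in law to a symmetric Gaussian matrix. Its entries on and above the diagonal are independent, with variance $\kappa+2$ on the diagonal and $1$ off it.

We work on an event of probability tending to one on which:

- $\|W\|\le\log N$ and $|K^*_{ia}|\le\omega$;
- $\|J^*\|_{\rm op}\lesssim g$, $\|J^*\|\asymp\varepsilon$ and $L^*L^{*\top}=g^2(I+o(1))$;
- the empirical fourth moments of the rescaled rows of $K^*$ converge to their expectations.

Implied constants never depend on $N$.

The **orbit** consists of the couplings $\theta^*O=(J^*,K^*O,O^\top L^*)$ with $O$ orthogonal. Signed permutations $O$ are exact symmetries of the model, while other rotations in general are not. Near the orbit we write

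$$
\theta=\theta^*O+(B,E,F),\qquad \tilde K=K^*O,\qquad \tilde L=O^\top L^*,
$$

where $O$ minimizes $D=(\|E\|^2+\|F\|^2)^{1/2}$. The **tube** $\mathcal T_C$ is the set where $\|B\|\le C\sqrt\nu$ and $\varepsilon D\le C\sqrt\nu$.

In the tube, $O$ is the orthogonal polar factor of $K^{*\top}K+L^*L^\top$, and it depends smoothly on $\theta$. The other factor,

$$
Y=\tilde K^\top K+\tilde LL^\top=\varepsilon^2(I+o(1)),
$$

is symmetric. Since $\|\tilde L\|=o(\varepsilon)$, this gives

$$
\tilde K^\top E=\Sigma+o(\varepsilon D)\quad\text{with }\Sigma\text{ symmetric}. \tag{8}
$$

Throughout the tube, and for every $x$,

$$
|h|,\ \|K\|\lesssim\varepsilon,\qquad |K_{ia}|\lesssim\omega,\qquad \|G^\circ\|\lesssim\varepsilon\omega,\qquad \|L\|\lesssim\varepsilon/\sqrt N.
$$

Given the previous state of the true network, a visible configuration $s$ has independent coordinates, and its mean vector has norm $O(\varepsilon)$. This and Khintchine's inequality give, for each fixed $r$ and any matrix $X$,

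$$
\|\mathbb E\,ss^\top-I\|_{\rm op}\lesssim\varepsilon^2,\qquad \|\mathbb E\,xz^\top\|_{\rm op}\lesssim\varepsilon,\qquad (\mathbb E|Xs|^r)^{1/r}\lesssim\|X\|. \tag{9}
$$

### 2.3. Expanding $m_i$, $\mu_a$ and $\chi_{ia}$

Put

$$
Q=\sum_i\sum_{a<b}K_{ia}^2K_{ib}^2,\qquad M=\sum_{i,a}K_{ia}^4.
$$

In the tube, both functions have gradients of norm $O(\varepsilon\omega^2)$.

**Lemma 1.** *For large $N$, the BP, SusP and TAP equations have unique solutions throughout $\mathcal T_C$. Up to errors of Frobenius norm $O(\varepsilon^2\omega^2)$,*

$$
\begin{aligned}
V^{\rm rep}&=-\nabla U-\tfrac12\nabla Q,\qquad V^{\rm lin}=-\nabla U,\\
V^{\rm TAP}&=-\nabla U-\nabla\big(\tfrac12Q+\tfrac1{12}M\big)-\big(0,\;K(G^\circ\circ\bar q),\;0\big),
\end{aligned}\tag{10}
$$

*where $\bar q$ is a symmetric matrix with entries $1+o(1)$.*

*Proof.* One round of each set of equations maps $(\mu_a^i)$, $(v^i_{ab})$ or $(\mu_a)$ to itself with Lipschitz constant $O(\|K\|^2)$ in the maximum norm. This proves existence, uniqueness and smooth dependence on $\theta$.

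Fix the data and put

$$
e_i=|h_i|+|K_i|,\qquad r_i=|K_i|^2,\qquad \lambda=\min(1,\varepsilon+|u|).
$$

Then $\sum_ie_i^2\lesssim\varepsilon^2$. For quantities with hidden indices only, $\approx$ will mean equality up to $O(\varepsilon^2\omega^2)$. For arrays with a visible index, it will mean equality up to Frobenius norm $O(\varepsilon\omega^2\lambda)$. Entrywise errors $O(\omega^2e_i\lambda)$ and $O(|K_i|\varepsilon^2\omega^2)$ are of this second kind.

Let $\bar h=\tanh h$, $\bar u=\tanh(u-K^\top\bar h)$ and $q_a=1-\bar u_a^2$, and define

$$
\bar\mu_a=\bar u_a-q_a(G^\circ\bar u)_a,\qquad \bar v_{ab}=(1-\bar\mu_a^2)\delta_{ab}-q_aq_bG^\circ_{ab}.
$$

We show that all four rules satisfy

$$
\mu\approx\bar\mu,\qquad m_i\approx\bar h_i+(1-\bar h_i^2)(K\bar\mu)_i-\bar h_ir_i, \tag{11}
$$

and we compute $\chi$ for each.

*Exact averages.* With $\xi=K\sigma$,

$$
\log\cosh(h_i+\xi_i)=\log\cosh h_i+\bar h_i\xi_i+\tfrac12\xi_i^2+O(\omega^2e_i^2).
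$$

The posterior weight is therefore proportional to

$$
\exp\big[(u-K^\top\bar h)\cdot\sigma-\tfrac12\sigma^\top G^\circ\sigma+O(\varepsilon^2\omega^2)\big].
$$

Expanding to first order in $G^\circ$ shows that its mean is $\approx\bar\mu$ and its covariance is $\approx\bar v$. It is also within $O(\lambda)$ of the uniform law in total variation. Next,

$$
\tanh(h_i+\xi_i)=\bar h_i+(1-\bar h_i^2)\xi_i-\bar h_i\xi_i^2-\tfrac13\xi_i^3+O(\omega^2e_i^3).
$$

The quadratic and cubic terms may be averaged under the uniform law, at a cost $O(\omega^2e_i\lambda)$. This gives (11) and

$$
\chi_{ia}\approx(1-\bar h_i^2)(K\bar v)_{ia}-\tfrac13K_{ia}^3-K_{ia}(r_i-K_{ia}^2). \tag{12}
$$

*BP.* Equations (3) give successively $m_i^a=O(e_i)$, $\phi_{ia}=O(|K_i|e_i)$, $\mu_a,\mu_a^i=O(\lambda)$ and $\psi_{ia}=O(|K_i|\lambda)$. Substituting these bounds back,

$$
m_i^a=\bar h_i+\sum_{b\ne a}K_{ib}\mu_b+O(|K_i|e_i^2),\qquad
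\mu_a^i=\mu_a-K_{ia}\bar h_i+O(|K_i|e_i\lambda).
$$

The first relation gives $\sum_j\phi_{ja}\approx(K^\top\bar h+G^\circ\mu)_a$, and hence $\mu\approx\bar\mu$. The second gives

$$
\psi_{ia}=K_{ia}\mu_a-K_{ia}^2\bar h_i+O(\omega^2e_i\lambda),
$$

which yields the formula for $m_i$ in (11).

*SusP.* For either version, $\hat t_{ja}=K_{ja}+O(|K_j|^3)$ and $v^i_{ab}=\delta_{ab}+O(\lambda)$. Hence $w^a_{ib}=K_{ib}\mathbf 1_{a\ne b}+O(|K_i|\lambda)$. Define $v_{ab}=(1-\mu_a^2)(\delta_{ab}-\sum_jK_{ja}w^a_{jb})$. Then

$$
v^i_{ab}=v_{ab}-\iota K_{ia}K_{ib}\mathbf 1_{a\ne b}+O(|K_i|e_i\lambda+\varepsilon^2\omega^2).
$$

Inserting this into the equation for $w$ gives $\sum_jK_{ja}w^a_{jb}\approx(G^\circ v)_{ab}$, so $v\approx\bar v$. Finally,

$$
\tilde t_{ia}=K_{ia}-\tfrac13K_{ia}^3+O(|K_i|^3\lambda),\qquad m_i^2=\bar h_i^2+O(|K_i|e_i\lambda).
$$

Thus (4) reproduces (12) with its last term multiplied by $\iota$. That term equals $-\frac12\partial Q/\partial K_{ia}$.

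*TAP.* The stationarity condition is

$$
\tanh^{-1}\mu_a=u_a-\sum_i\big[K_{ia}m_i-(1-T_i^2)K_{ia}^2\mu_a\big]\approx(u-K^\top\bar h-G^\circ\mu)_a.
$$

Expanding $T_i$ about $\bar h_i$ then gives (11) and $\chi_{ia}\approx(1-\bar h_i^2)K_{ia}(1-\bar\mu_a^2)$. Up to an error of the allowed size, this exceeds (12) by

$$
\sum_bK_{ib}G^\circ_{ab}q_aq_b+\frac{\partial}{\partial K_{ia}}\big(\tfrac12Q+\tfrac1{12}M\big).
$$

*Averaging.* By (9), $\mathbb E\lambda^2\lesssim\varepsilon^2$. Also, for any random vector $X$, Cauchy–Schwarz and (9) give $\|\mathbb E\,Xs^\top\|\lesssim(\mathbb E|X|^2)^{1/2}$. Substitute the expansions in (2), and use $|m|\lesssim\varepsilon$ and $|\mu|\lesssim\lambda$. This proves (10) with $\bar q_{ab}=\mathbb E\,q_aq_b=1+O(\varepsilon^2)$. ∎

### 2.4. Expanding the likelihood

The orientation will enter through

$$
S(O)=\sum_{a,b}O_{ab}^4.
$$

For a skew matrix $A$ of bounded norm, let $\partial_A$ be the derivative at $\varphi=0$ along $(J,Ke^{\varphi A},e^{-\varphi A}L)$. On functions of $O$, it is the derivative along $Oe^{\varphi A}$. For a direction $\xi=(B',E',F')$ in the space of couplings, put

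$$
|\xi|_\varepsilon^2=\|B'\|^2+\varepsilon^2\|E'\|^2+\varepsilon^2\|F'\|^2.
$$

**Lemma 2.** *Uniformly in $\mathcal T_C$,*

$$
\partial_\xi U=\langle B,B'\rangle+\varepsilon^2\langle E,E'\rangle+\varepsilon^2\langle F,F'\rangle+\operatorname{tr}(\tilde K^\top E\,\tilde K^\top E')+o(\sqrt\nu\,|\xi|_\varepsilon). \tag{13}
$$

*Moreover, up to errors $o(\nu)$,*

$$
\partial_AU=-\frac{\nu\Theta}4\,\partial_AS,\qquad \partial_AQ=-\frac{\nu\kappa}2\,\partial_AS,\qquad \partial_AM=\nu\kappa\,\partial_AS. \tag{14}
$$

*Proof.* Let $p_\theta=2^NP_\theta$. Give $y$ the uniform law and $(x,z)$ the true stationary law, and write $(\cdot,\cdot)$ for the resulting inner product. The estimates below hold in $L^r$ for every fixed $r$. Since $p_\theta$ has mean one over $y$,

$$
\partial U=\big(p_\theta-p_{\theta^*},\ \partial p_\theta/p_\theta\big). \tag{15}
$$

The function $p_\theta$ is the average of $\Phi(h+K\sigma)$ over independent spins with means $\tanh b_a$, where

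$$
\Phi(f)=\prod_i(1+y_i\tanh f_i)=e^{y\cdot f}\Big/\prod_i\cosh f_i.
$$

For complex $f$ with $|f|\le1$, both $\Phi$ and $1/\Phi$ are bounded in $L^r(y)$ uniformly in $N$. Indeed, $|e^{y\cdot f}|^r$ has mean at most $e^{r^2|f|^2/2}$, and $|\log\cosh f_i|\lesssim|f_i|^2$.

By Cauchy's estimates, every derivative of $p$ of fixed order in $(h,K,b)$ is then bounded uniformly in $N$, for small $h,K$ and all real $b$. We may therefore use Taylor's theorem with uniform constants. Jensen's inequality bounds $1/p_\theta$, so $1/p_\theta=1+O(\varepsilon)$. By (9), $b=O(\varepsilon/\sqrt N)$ in $L^r$.

The terms of degree at most two are

$$
1+y\cdot h+y\cdot Kb+\sum_{i<j}y_iy_j\big(h_ih_j+(KK^\top)_{ij}\big). \tag{16}
$$

Differentiating the expansion gives $\partial_\xi p_\theta=\Lambda(\xi)+o(|\xi|_\varepsilon)$, where

$$
\Lambda(\xi)=y\cdot(B'x+\tilde KF'z)+\sum_{i<j}y_iy_j(\tilde KE'^\top+E'\tilde K^\top)_{ij}.
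$$

To find the dependence on orientation, compare $\sigma$ with a Gaussian vector of mean $b$ and identity covariance. For that vector, every Taylor term is invariant under $(K,b)\mapsto(KO,O^\top b)$. The first four cumulants of $\sigma_a$ are

$$
b_a+O(b_a^3),\qquad 1+O(b_a^2),\qquad O(b_a),\qquad -2+O(b_a^2),
$$

and the $k$th cumulant is accompanied by $k$ factors of $K$. Hence *the terms of degree at most three are rotation invariant*.

In degree four, terms containing $b$ are $o(\varepsilon^4)$. The remaining non-invariant term is $-2$ times the quartic part of $\Phi$, summed over the columns $k$ of $K$. That quartic part is

$$
\mathsf e_4(y\circ k)-\tfrac13\sum_{i\ne j}y_iy_jk_i^3k_j,
$$

where $\mathsf e_4$ is the fourth elementary symmetric polynomial. The second sum is $O(\varepsilon^2\omega^2)=o(\varepsilon^4)$, and terms of degree five and higher are $O(\varepsilon^5)$. The same bounds hold after applying $\partial_A$.

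Put $\Xi(K)=-2\sum_a\mathsf e_4(y\circ K_{\cdot a})$. Passing from $\theta^*$ to $\theta^*O$, and then along a segment to $\theta$, we obtain

$$
\begin{aligned}
p_\theta-p_{\theta^*}&=\Lambda(B,E,F)+\Xi(\tilde K)-\Xi(K^*)+o(\sqrt\nu),\\
\partial_Ap_\theta&=\partial_A\Xi(\tilde K)+o(\sqrt\nu).
\end{aligned}\tag{17}
$$

Here we used $\varepsilon^4=O(\sqrt\nu)$ and $\|E\|=o(\varepsilon)$. The displayed main terms are all $O(\sqrt\nu)$.

Now $\Lambda$ consists of monomials of degree one and two in $y$, and $\Xi$ of monomials of degree four, so they are orthogonal. By (15) and Hölder's inequality,

$$
\partial_\xi U=(\Lambda(B,E,F),\Lambda(\xi))+o(\sqrt\nu|\xi|_\varepsilon).
$$

Evaluating the inner product with (9) and $\tilde K^\top\tilde K=\varepsilon^2(I+o(1))$ gives (13). Including the terms $i=j$ in this evaluation costs only $O(\omega^2\|E\|\|E'\|)$.

For columns $k,k'$ of matrices on the orbit, Newton's identities give

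$$
\big(\mathsf e_4(y\circ k),\mathsf e_4(y\circ k')\big)=\mathsf e_4(k\circ k')=\tfrac1{24}(k\cdot k')^4+O(\varepsilon^6\omega^2).
$$

Consequently

$$
\tfrac12\big\|\Xi(K^*O)-\Xi(K^*)\big\|_{L^2}^2=\tfrac16\varepsilon^8\big(d-S(O)+o(1)\big).
$$

This estimate is uniform in $O$ and concerns polynomials of fixed degree, so it can be differentiated. Since $\varepsilon^8/6=\nu(\Theta/4+o(1))$, equations (15) and (17) give the first formula in (14).

Finally, convergence of the fourth moments gives, uniformly in $O$,

$$
\frac{Q(K^*O)}\nu\to\binom d2+\frac\kappa2\,(d-S(O)),\qquad \frac{M(K^*O)}\nu\to3d+\kappa S(O).
$$

These limits can be differentiated for the same reason. Replacing $\tilde K$ by $K$ changes $\partial_AQ$ and $\partial_AM$ by $O(D\varepsilon\omega^2)=o(\nu)$. ∎

## 3. Results

We measure the reconstruction by its relative error up to signed permutations $\Pi$ of the hidden spins:

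$$
\operatorname{err}(\theta)=\min_\Pi\frac{\|K-K^*\Pi\|}{\|K^*\|}.
$$

In any tube,

$$
\operatorname{err}^2=2-\frac2d\max_\Pi\operatorname{tr}(\Pi^\top O)+o(1). \tag{18}
$$

### 3.1. Gaussian and binary bonds

**Theorem 1.** *Assume (6). Set $\gamma=\Theta+\kappa$ for the replica rule, and $\gamma=\Theta$ for the exact and full linear-response rules. With probability tending to one, every solution of the learning flow started on the orbit exists for all $t\ge0$. Uniformly in time and in the starting point,*

$$
\frac{\|J-J^*\|}{\|J^*\|}+\frac{\|K-K^*O\|}{\|K^*\|}+\frac{\|L-O^\top L^*\|}{\|L^*\|}=o(1),
$$

*and in the slow time $\tau=g^2t/(8d)$,*

$$
\frac{dO}{d\tau}=\gamma\operatorname{grad}S(O)+o(1). \tag{19}
$$

*The gradient is taken on the orthogonal group with the Frobenius metric.*

*Proof.* Work in $\mathcal T_1$. Since $O$ minimizes $D$, we have $\frac12\,dD^2/dt=\langle(0,E,F),V\rangle$. Apply (13) with $\xi=(B,0,0)$ and with $\xi=(0,E,F)$. By (8), the trace term in the second case is at least $-o(\varepsilon^2D^2)$. By (7), the other terms in (10) are absorbed in the errors. Thus

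$$
\frac12\frac{d\|B\|^2}{dt}=-\|B\|^2+o(\sqrt\nu\,\|B\|),\qquad
\frac12\frac{dD^2}{dt}\le-\varepsilon^2D^2+o(\sqrt\nu\,\varepsilon D). \tag{20}
$$

Hence $\mathcal T_{\delta_N}$ is forward invariant for some sequence $\delta_N\to0$. This gives global existence. It also gives the first assertion, because $D=o(\varepsilon/\sqrt N)$ in this tube and $\|L^*\|\asymp\varepsilon/\sqrt N$.

Write $dO/dt=OA_0$ with $A_0$ skew. Differentiate the identity $K^{*\top}K+L^*L^\top=OY$, multiply by $O^\top$, and pair with a skew matrix $A$. Since $dY/dt$ is symmetric,

$$
\langle A,A_0Y\rangle=\langle V,(0,\tilde KA,-A\tilde L)\rangle
=\langle V,(0,KA,-AL)\rangle-\langle V,(0,EA,-AF)\rangle.
$$

In $\mathcal T_{\delta_N}$ the last term is $o(\nu)$, by (10) and (13). By (10) and (14), the preceding term equals

$$
\tfrac14\nu\gamma\,\partial_AS+o(\nu)+O(\varepsilon^3\omega^2).
$$

The last error is $o(\nu)$ by (7). Since $Y=\varepsilon^2(I+o(1))$ and $\nu/(4\varepsilon^2)=g^2/(8d)$, equation (19) follows. ∎

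The function $S$ is maximal exactly at the signed permutations. The likelihood always pulls towards them, with strength $\Theta$. The error of the replica rule pulls in the same direction when $\kappa>0$, and in the opposite direction when $\kappa<0$.

**Corollary 1.** *In the setting of Theorem 1, each of the following holds with probability tending to one.*

*(a) Suppose $\gamma>0$. The flow started at $\theta^*$ has $\operatorname{err}=o(1)$ for all times, and there is a fixed point with $\operatorname{err}=o(1)$. If the flow starts at $\theta^*O_0$, with $O_0$ in a neighbourhood of $I$ independent of $N$, the error decays exponentially in $\tau$ down to $o(1)$.*

*(b) Suppose $\gamma<0$. For Haar-almost every fixed $O_0$ and every $\eta>0$, there is a $\tau_0$ independent of $N$ such that the flow started at $\theta^*O_0$ satisfies*

$$
\operatorname{err}^2\ge2-2\Big(\frac3{d+2}\Big)^{1/4}-\eta\qquad\text{for all }\tau\ge\tau_0.
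$$

*(c) Suppose $\gamma<0$, and let $\mathsf H$ be a Hadamard matrix of order $d$. Then $\mathsf H/\sqrt d$ attracts nearby orientations in the sense of (a). There is a fixed point with $O=\mathsf H/\sqrt d+o(1)$ and $\operatorname{err}^2=2-2/\sqrt d+o(1)$.*

*Proof.* We have

$$
S(e^A)=d-2\|A\|^2+O(\|A\|^3),\qquad S(O)=1+\sum_{a,b}\big(O_{ab}^2-1/d\big)^2.
$$

Thus $I$ in case (a), and $\mathsf H/\sqrt d$ in case (c), is a nondegenerate maximum of $\gamma S$. Near such a point, the gap between $\gamma S$ and its maximum is a Lyapunov function for (19). It decays exponentially down to $o(1)$.

By the Morse lemma, a suitable $o(1)$ sublevel component of this gap is a closed ball, and it is forward invariant. The part of $\mathcal T_{\delta_N}$ above it is a disc bundle over a ball, hence a forward invariant topological ball. Brouwer's theorem gives a zero of $V$ in it. The errors follow from (18).

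For (b), we use two standard facts about gradient flows of real-analytic functions on compact analytic manifolds. Every trajectory converges [14]. The initial points whose limits have an unstable direction form a null set, by the centre-stable manifold theorem applied to the time-one map, as in [15]. So for almost every $O_0$, the limiting equation $dO/d\tau=\gamma\operatorname{grad}S$ converges to a point where the Hessian of $S$ is nonnegative.

We test this with plane rotations, a device used for $p$-norms in [13]. If $A$ generates rotations of the $(a,b)$ plane, then

$$
\partial_A^2S=-4\sum_e\big(O_{ea}^4+O_{eb}^4-6O_{ea}^2O_{eb}^2\big).
$$

The sum over $a<b$ is $-4[(d+2)S-3d]$. Therefore $S\le3d/(d+2)$ at the limit point.

Choose a regular value $\ell$ of $S$ slightly above $3d/(d+2)$. The limiting trajectory has $S<\ell$ at some time $\tau_0$. By Gronwall's inequality, so does the solution of (19) for large $N$. It cannot cross that level again, because there

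$$
dS/d\tau=\gamma\|\operatorname{grad}S\|^2+o(1)<0.
$$

Hölder's inequality gives $\operatorname{tr}(\Pi^\top O)/d\le(S/d)^{1/4}$, and (18) completes the proof. ∎

For Gaussian bonds $\kappa\ge0$. The replica rule is then in case (a) whenever $\Theta>0$ or $c<1$.

For binary bonds with $c>1/3$, we have $\gamma=(3-1/c)\,[\lim(g/g_c)^4-1]$, where

$$
\boxed{\,g_c=\left[\frac{6\,(3-1/c)\,N_{\rm h}^2}{N_{\rm v}^3}\right]^{1/4}} \tag{21}
$$

The replica rule is in case (a) when $g/g_c$ has a finite limit above one. It is in cases (b) and (c) when the limit is below one. For $N_{\rm h}=4$, the Hadamard fixed points have limiting relative error exactly $1$: each learned hidden spin is an equal-weight mixture of all four true ones. The full linear-response rule is in case (a) for every $\Theta>0$.

### 3.2. Comparison with TAP

The extra term in the TAP drift (10) is sensitive to the random matrix $W$.

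**Theorem 2.** *Assume (6), with Gaussian bonds or with binary bonds of density $c<1$. For every $\delta>0$ there are $C,\eta>0$ such that, for large $N$, the following holds with probability at least $1-\delta$. Every TAP trajectory started on the orbit, including the one started at $\theta^*$, stays in $\mathcal T_C$ and converges to a fixed point. Every fixed point in $\mathcal T_C$ has $\operatorname{err}\ge\eta$, and its orientation satisfies*

$$
\operatorname{grad}\Big[\big(\Theta+\tfrac23\kappa\big)S(O)-\sum_{a<b}(O^\top WO)_{ab}^2\Big]=o(1). \tag{22}
$$

*Proof.* Choose $C$ so that $\|W\|\le C$ with probability at least $1-\delta/2$, and put $\tilde W=O^\top WO$. By (8),

$$
G=\varepsilon^2I+\sqrt\nu\,\tilde W+2\Sigma+o(\sqrt\nu). \tag{23}
$$

The extra drift adds to the second relation in (20) the term

$$
-\langle\Sigma,G^\circ\rangle+o(\nu)=-\langle\Sigma^\circ,\sqrt\nu\,\tilde W^\circ+2\Sigma^\circ\rangle+o(\nu)\le\tfrac18C^2\nu+o(\nu),
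$$

where the superscript $\circ$ again denotes the off-diagonal part. So $\mathcal T_C$ is forward invariant. The TAP flow is the gradient flow of an analytic function, and its bounded trajectories converge [14].

At a fixed point, pair $V=0$ with $(0,\tilde KX,0)$ for a bounded symmetric matrix $X$. Equations (10) and (13) give

$$
\varepsilon^2\operatorname{tr}[X(2\Sigma+G^\circ)]=o(\varepsilon^2\sqrt\nu).
$$

Together with (23), this yields

$$
G_{aa}=\varepsilon^2+\sqrt\nu\,\tilde W_{aa}+o(\sqrt\nu),\qquad G_{ab}=\tfrac12\sqrt\nu\,\tilde W_{ab}+o(\sqrt\nu)\quad(a\ne b).
$$

Next pair $V=0$ with $(0,KA,-AL)$, where $A_{ba}=-A_{ab}=1$ and the other entries of $A$ vanish. Since $G^\circ\circ\bar q$ and $(G^\circ)^2$ are symmetric,

$$
\begin{aligned}
\langle KA,K(G^\circ\circ\bar q)\rangle&=\operatorname{tr}\big[A^\top(G-\varepsilon^2I)G^\circ\big]+o(\nu)\\
&=\tfrac12\nu\,(\tilde W_{bb}-\tilde W_{aa})\tilde W_{ab}+o(\nu).
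\end{aligned}
$$

Using (14) for the other terms, we obtain

$$
\big(\Theta+\tfrac23\kappa\big)\partial_AS+2(\tilde W_{aa}-\tilde W_{bb})\tilde W_{ab}=o(1),
$$

which is (22).

If $\operatorname{err}<\eta$, then $O$ is within $O(\eta)+o(1)$ of a signed permutation, where $\operatorname{grad}S=0$. The last equation then forces

$$
|(W_{11}-W_{22})W_{12}|\le C'\eta+o(1),
$$

with $C'$ independent of $\eta$. Our assumptions give $\kappa>-2$, so the limit law of the left-hand side has no atom at zero. A sufficiently small $\eta$ makes this event have probability less than $\delta/2$ for large $N$. ∎

Thus, for diluted Gaussian bonds and every finite $\Theta$, the replica rule started at the truth keeps a vanishing error, whereas TAP moves a relative distance of order one. This establishes, in the window (6), an advantage of the kind observed numerically in [1].

### 3.3. Full linear response at fixed size

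The full linear-response rule agrees with the exact one to the order of Lemma 1. We now show that it is still inconsistent when $g\to0$ at fixed $N$ and $d$. Define

$$
\Gamma_{ia}=\sum_{b\ne a}K_{ia}K_{ib}\,(G_{ab}+K_{ia}K_{ib}),\qquad
\Omega_{ab}(\theta)=\sum_i(\Gamma_{ia}-\Gamma_{ib})\big[(LL^\top)_{ab}-2K_{ia}K_{ib}\big].
$$

**Theorem 3.** *Fix $N$, $d$ and $\hat\theta^*$, and let the true couplings be $g\hat\theta^*$. Suppose that, along a sequence $g\to0$, the full linear-response rule has fixed points $g\hat\theta_g$ with $\hat\theta_g\to\hat\theta^*O$. Then $\Omega(\hat\theta^*O)=0$.*

*If $d\ge3$, then for Lebesgue-almost every $\hat\theta^*$ there are $\eta,g_0>0$ with the following property. For $0<g<g_0$, no fixed point lies within distance $\eta g$ of the true couplings or of any of their signed permutations.*

*Proof.* For a positive integer $n$, let

$$
Z_n=\sum_\sigma e^{u\cdot\sigma}\prod_i(2\cosh f_i)^n.
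$$

This is the partition function of the bipartite Ising model with $n$ replicas of each auxiliary spin. Let $Z_n^{\rm B}$ be its Bethe approximation, and put $\Psi_n=\log(Z_n/Z_n^{\rm B})$.

In the corresponding BP equations, $-\sum_j\phi_{ja}$ in (3) is replaced by $n\sum_j\phi_{ja}$. Solving them by iteration shows that the Taylor coefficients of the messages in $(h,u,K)$ are polynomials in $n$. The same is then true for $\Psi_n$. The identities $\partial_u\log Z_n=\mu$ and $\partial_h\log Z_n=nm$, and their Bethe counterparts, therefore extend coefficientwise to $n=-1$. With $\Psi=\Psi_{-1}$,

$$
\mu^{\rm lin}-\mu^{\rm ex}=-\partial_u\Psi,\qquad m^{\rm lin}-m^{\rm ex}=\partial_h\Psi,\qquad \chi^{\rm lin}-\chi^{\rm ex}=\partial_h\partial_u\Psi. \tag{24}
$$

We use the loop series [16, 17]. At any BP fixed point of an Ising model on a finite simple graph,

$$
\frac Z{Z^{\rm B}}=\sum_{\mathcal H}\ \prod_{e\in\mathcal H}\rho_e\prod_v\mathsf E_v\big[(s_v-m_v)^{\deg_{\mathcal H}v}\big].
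$$

The sum is over sets of edges, and $\mathsf E_v$ is the average under the one-site belief, whose mean is $m_v$. For $e=vv'$, the weight $\rho_e$ is the covariance under the pair belief divided by $(1-m_v^2)(1-m_{v'}^2)$. Expanding that two-spin law gives

$$
\rho_e=K_e+2K_e^2m_vm_{v'}+O(K_e^3).
$$

Sets with a vertex of degree one do not contribute. In a bipartite graph, the only other nonempty sets with fewer than six edges are 4-cycles. A 4-cycle through hidden spins $a<b$ and replicas of $i,j$ has multiplicity $n^2$ if $i<j$, and $n(n-1)/2$ if $i=j$. Both equal $1$ at $n=-1$. The quartic part of $\Psi$ is therefore

$$
\Psi_4=\sum_{a<b}\sum_{i\le j}K_{ia}K_{ib}K_{ja}K_{jb},\qquad\text{and}\qquad K_{ia}\frac{\partial\Psi_4}{\partial K_{ia}}=\Gamma_{ia}.
$$

Since $\Psi$ is even in $(h,u)$, its field-dependent terms of total degree at most seven all come from 4-cycles. Each vertex of a cycle lies on two of its edges. These terms are thus contained in

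$$
\sum_{i,a}\Gamma_{ia}\Big[-\tfrac12(m_i^2+\mu_a^2)+2K_{ia}m_i\mu_a\Big],
$$

where we may substitute $m=h+Ku$ and $\mu=u-K^\top h$.

Put $\alpha_a=\sum_i\Gamma_{ia}$ and $\beta_i=\sum_a\Gamma_{ia}$. Equation (24) gives $m^{\rm lin}-m^{\rm ex}=O(g^5)$ and

$$
\mu_a^{\rm lin}-\mu_a^{\rm ex}=\alpha_au_a+O(g^6),\qquad
\chi_{ia}^{\rm lin}-\chi_{ia}^{\rm ex}=(\alpha_a-\beta_i+2\Gamma_{ia})K_{ia}+O(g^6).
$$

We also have $\mathbb E\,y_iu_a=K_{ia}+O(g^2)$ and $\mathbb E\,z_ju_a=L_{aj}+O(g^2)$. Hence the $J$ component of $V+\nabla U$ is $O(g^5)$. Up to $O(g^6)$, its $K$ and $L$ components are $(\beta_i-2\Gamma_{ia})K_{ia}$ and $\alpha_aL_{aj}$. For the generator $A$ used in section 3.2, it follows that

$$
\langle V,(0,KA,-AL)\rangle=-\partial_AU+g^6\,\Omega_{ab}(\hat\theta_g)+O(g^7). \tag{25}
$$

It remains to show that $\partial_AU=o(g^6)$ at the fixed points. Since $\hat\theta_g$ tends to the orbit, (16) gives

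$$
p_\theta-p_{\theta^*}=y\cdot(J-J^*)x+o(g^2).
$$

By (15), the fixed-point equation for $J$ then forces $J-J^*=o(g^2)$. So $p_\theta-p_{\theta^*}=o(g^2)$. Rotation invariance through degree three gives $\partial_Ap_\theta=O(g^4)$, and (15) yields $\partial_AU=o(g^6)$. Equation (25) now proves the first assertion.

For $d\ge3$, take $L=0$ and let $K$ have the single nonzero row $(k_1,k_2,k_3,0,\dots,0)$. Then

$$
\Omega_{12}=-4k_1k_2k_3^2(k_1^2-k_2^2).
$$

Thus $\Omega$ is a nonzero polynomial, and its zero set has measure zero. That set is invariant under signed permutations. If the second assertion failed at a point outside it, a sequence of fixed points would contradict the first. ∎

In particular, the conclusion holds almost surely for fully connected Gaussian networks with at least three hidden spins.

## 4. Discussion

At weak coupling, accurate hidden averages do not guarantee accurate learning. In the window (6), the likelihood fixes the orientation of the hidden spins through a potential of size $g^8N_{\rm v}^4$. The error of the replica rule contributes a potential of size $g^4N_{\rm v}$. The two have the same shape, and so their competition produces the sharp threshold (21) for binary bonds with $c>1/3$. For TAP, the sampling fluctuations of $K^{*\top}K^*$ add a potential of a different shape, which displaces the solution by a random rotation.

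The threshold can be removed at no extra order of cost by setting $\iota=1$ in (4). We have analysed the equations printed in [1], and make no claim about which version was used in its simulations. Theorem 3 shows that the repair has a limit, since the loops neglected by BP eventually outweigh the likelihood as well.

Our statements concern unlimited data and an infinitesimal learning rate. Theorems 1 and 2 concern starting points on the orbit, and they do not establish convergence from an arbitrary initialization. They also keep $N_{\rm h}$ fixed and do not cover $g$ of order one. Formula (21) gives $g_c\approx0.39$ for the fully connected binary network of [1], with $N_{\rm v}=20$ and $N_{\rm h}=4$, but at that size this is only an extrapolation.

Three cases are left undecided: the critical value $\gamma=0$, TAP with fully connected binary bonds, and the full linear-response rule at fixed size with $N_{\rm h}=2$, where $\Omega$ vanishes identically. It would also be useful to know what replaces (19) when the number of hidden spins grows with the network.
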